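\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\sct}{\hat\sigma}
\newcommand{\step}[2]{\par\smallskip\noindent\underline{\textit{Step (#1):}} \textit{#2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\title{How Many Moving Obstacles Can a Real-Time Spatiotemporal Tube Avoid with Local Sensing?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to constants depending only on the dimension $n\ge2$, how many unpredictable obstacles a real-time navigation law with a short-range sensor can withstand. The obstacles are balls that move with speed at most $V$ and may overlap. The center of the robot's tube has speed at most $\mu V$, must stay farther than $b$ from the obstacle centers, and sees those within distance $R\ge2b$. We assume that $\mu$ is at least a constant times $\log^2(R/b)$, that the initial clearance and the target are large compared with $R$ and with any ball the obstacles can enclose, and that the deadline is at least a constant times the direct travel time plus $R/V$. Then the largest number $N$ of obstacles among which the robot can surely reach the target on time and stay there forever is $\Theta(\mu(R/b)^{n-1})$. For larger $N$ and $n\ge3$, the least failure probability of a randomized law on a finite mission is $e^{-\Theta(E)}$, where $E^{n-2}=(\mu R/b)^{n-1}/N$. This holds when the stay lasts several obstacle crossings of the target and $E$ exceeds a constant times the logarithm of the mission length. In three dimensions, randomization therefore improves the dependence on speed from $\mu$ to $\mu^2$, up to that logarithm. A model-free controller keeps an unknown pure-feedback system inside the resulting tubes.
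\end{abstract}

\section{Introduction}
A robot working among moving obstacles has to reach its goal on time, remain there, and avoid collisions throughout. Such temporal reach-avoid-stay (T-RAS) tasks are hard when the sensor has a short range, because a trap can close where the robot cannot see it. A designer needs to know how much range and speed suffice for a given number of obstacles.

Potential fields \cite{khatib} and control barrier functions \cite{ames} react to nearby obstacles. Global guarantees for reactive laws are known in the plane under spacing conditions on the obstacles \cite{mhs}. For limited fields of view and arbitrary obstacle motion, a standard guarantee is passive safety, meaning that the robot is at rest if a collision occurs \cite{bouraine}. A critical flight speed has been established for static random forests \cite{karaman}.

Pursuit-evasion theory treats the worst case, usually with a fully informed evader. A faster evader escapes any finite number of point pursuers \cite{chern}, and multiscale strategies let a fast robber escape many cops on a grid \cite{bbns}. In limited-visibility cops and robbers \cite{clarke}, it is the pursuers whose sight is restricted.

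The spatiotemporal tube (STT) method \cite{das1,das2} separates geometry from dynamics. One designs a moving safe region, and a funnel controller \cite{bech} holds the unknown system inside it. Das, Upadhyay and Jagtap \cite{source} proposed generating the tube online, with a center that responds only to obstacles within a sensing radius. Their obstacles are independently moving balls, up to 100 of them in simulation. They point out that the method is incomplete because its information is local. This leaves open what \emph{any} law can guarantee with such information.

We answer this question up to dimensional constants. Let $N$ be the number of obstacles, $\mu$ the ratio of tube speed to obstacle speed, and $R/b$ the sensing radius in units of the collision distance. Under the conditions on range, speed, clearance and deadline in Assumption~\ref{as:task}, the contributions are as follows.
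\begin{itemize}
\item A deterministic tube completes the task, and stays safe forever, among order $\mu(R/b)^{n-1}$ obstacles. It uses its speed to scout for escape routes.
\item No local law stays safe in the target forever among a constant factor more. For deterministic laws this holds even if the robot may abandon the target and the obstacle centers must keep apart.
\item Beyond this threshold, for $n\ge3$ and a sufficiently long stay, we bound the optimal failure probability of randomized laws from both sides, with exponents that agree up to a constant. The exponent stays large until $N$ is of order $(\mu R/b)^{n-1}$.
\end{itemize}
To our knowledge, these are the first matching bounds that relate sensing range, speed and the number of arbitrarily moving obstacles.

\section{Preliminaries and Problem Formulation}
\subsection{Notation}
Fix $n\ge2$. The closed Euclidean ball is $\B(x,\rho)$, and $[i;j]$ is an integer interval. The letters $C$ and $\eps$ denote large and small positive constants that depend only on $n$ and may change between occurrences. Numbered constants are fixed.

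Points of $\Z^n$ are \emph{sites}. Lattice paths take nearest-neighbor steps and do not repeat sites. A set of sites is \emph{near-connected} if it is connected when sites at $\ell^\infty$ distance at most $2$ are joined. Since this graph has bounded degree, at most $C^j$ near-connected sets of size $j$ contain a given site. We use three further facts.
\begin{itemize}
\item[(F1)] If $X,X'$ are independent and uniform in cubes of side at least $d$, then each fixed convex combination of them has density at most $(2/d)^n$. Indeed, one of the two weights is at least $1/2$.
\item[(F2)] Let $A\subset\Z^n$ be finite and connected. Its \emph{exterior boundary} consists of the neighbors of $A$ that start an infinite path avoiding $A$. It is connected when sites at $\ell^\infty$ distance $1$ are joined \cite[Lemma 2]{timar}.
\item[(F3)] Consider finitely many events, each determined by some members of a family of independent variables. Suppose each shares variables with at most $\Delta\ge1$ others, and their probabilities satisfy $p_i\le1/(4\Delta)$. Then none occurs with probability at least $\exp(-4\sum p_i)$. This is the Lov\'asz local lemma \cite[Lemma 5.1.1]{alon} with $x_i=2p_i$.
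\end{itemize}

\subsection{System Definition}
The plant is of the class studied in \cite{source}:
\begin{equation}\label{eq:sys}
\dot x_k=f_k(x_1,\dots,x_k)+g_k(x_1,\dots,x_k)\,x_{k+1}+w_k(t),\qquad k\in[1;q].
\end{equation}
Here $x_k\in\R^n$, the input is $x_{q+1}=u$, and the output is $y=x_1$.

\begin{assumption}\label{as:plant}
The unknown maps $f_k,g_k$ are defined everywhere and locally Lipschitz. The disturbances $w_k$ are bounded and measurable. The symmetric part of $g_k$ is at least $\underline g_kI_n$ for some unknown $\underline g_k>0$.
\end{assumption}

\subsection{Problem Formulation}
Fix a start $s$, a goal $\eta$ at distance $D$ from $s$, a margin $L$, and times $t_c\le t_f\le\infty$ with $t_c$ finite. An \emph{environment} consists of at most $N$ balls of radius $\rho_o$ whose centers $o_i:[0,\infty)\to\R^n$ are $V$-Lipschitz and satisfy $\norm{o_i(0)-s}>L$. The balls may overlap. Smaller or time-varying radii can be replaced by their upper bound.

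The tube is $\Gamma(t)=\B(\sigma(t),\rho)$ for a fixed $\rho>0$. Put $b=\rho_o+\rho$. A \emph{collision} occurs when $\norm{\sigma(t)-o_i(t)}\le b$ for some $i$.

\begin{definition}[T-RAS task]
The tube \emph{succeeds} if there is no collision during $[0,t_f]$ and $\sigma(t)\in\B(\eta,L)$ for $t\in[t_c,t_f]$. The latter says that $\Gamma(t)$ lies in the target $\B(\eta,L+\rho)$.
\end{definition}

\begin{definition}[Local law]
The \emph{reading} at time $t$ is the set of pairs $(i,o_i(t))$ with $\norm{o_i(t)-\sigma(t)}\le R$. A \emph{deterministic local law} assigns to each environment a $v$-Lipschitz path $\sigma$ with $\sigma(0)=s$, subject to one condition. If two environments give the same readings during $[0,t]$ along the path assigned to the first, then their paths agree on $[0,t]$. A \emph{randomized local law} is a deterministic one selected measurably by a random seed. Laws may use memory and know all parameters.
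\end{definition}

The answer will be expressed in terms of
\[
\mu=\frac vV,\qquad M=N\Big(\frac bR\Big)^{n-1},\qquad \Lambda=\frac{L}{bN^{1/(n-1)}},\qquad E=\Big(\frac{\mu^{n-1}}{M}\Big)^{1/(n-2)}\quad(n\ge3).
\]
Up to a constant, $M$ is the area of wall that the obstacles can build, in units of $R^{n-1}$.

\begin{assumption}\label{as:task}
For a sufficiently large constant $C_0=C_0(n)\ge3$,
\[
R\ge2b,\qquad \mu\ge C_0\log_2^2\frac Rb,\qquad L\ge C_0\big(R+bN^{1/(n-1)}\big),\qquad t_c\ge C_0\frac Dv+\frac RV .
\]
\end{assumption}

A margin of order $bN^{1/(n-1)}$ is unavoidable for large $N$, since the obstacles can seal a sphere of that order of radius and contract it. Also $t_c\ge(D-L)/v$ is necessary.

\begin{problem}\label{prob}
Let the \emph{risk} $\risk$ be the infimum, over randomized local laws, of the supremum over environments of the probability of failure. For which $N$ can failure be excluded, and how large is $\risk$ when it cannot?
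\end{problem}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:task}, the following hold.
\begin{enumerate}
\item[(i)] If $M\le\eps\mu$, some deterministic local law succeeds in every environment, with $t_f=\infty$.
\item[(ii)] If $M\ge C\mu$ and $t_f=\infty$, every deterministic local law has a collision in some environment, and every randomized local law fails with probability one in some environment.
\item[(iii)] If $n\ge3$, then $\risk\le C(Vt_f/R)\,e^{-\eps E}$. If also $M\ge C\mu$ and $t_f\ge t_c+CL/V$, then $\risk\ge\eps\Lambda^{-n}e^{-CE}$.
\item[(iv)] If $n=2$, $M\ge C\mu\log\mu$ and $t_f\ge t_c+CL/V$, then $\risk\ge\eps\Lambda^{-2}$.
\end{enumerate}
\end{theorem}

When both bounds in (iii) apply, we have $\Lambda\le L/R\le Vt_f/R$. Hence
\begin{equation}\label{eq:exp}
\eps E\le\log(1/\risk)\le CE\qquad\text{as soon as }E\ge C\log(Vt_f/R).
\end{equation}
Section~\ref{sec:design} constructs the laws, Section~\ref{sec:limits} proves the impossibility results, and Section~\ref{sec:control} keeps the plant in the tube.

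\section{Designing the Spatiotemporal Tube}\label{sec:design}
The design has two layers. A virtual point $\sct$, the \emph{scout}, avoids crowded places and ignores individual obstacles. The tube center follows the scout and dodges individual obstacles. Call a point \emph{clear} at time $t$ if at most
\[
h=\eps_1(R/b)^{n-1}
\]
obstacle centers lie within $0.7R$ of it. The constant $\eps_1$ is fixed in the next lemma.

\subsection{Following the Scout}
A random multiscale offset from the scout is hard for any single obstacle to hit, much like the unpredictable paths of \cite{bpp}. We choose such an offset deterministically, by a potential of Erd\H{o}s--Selfridge type \cite{es}.

\begin{lemma}\label{lem:follow}
Let $\sct$ be a $(v/3)$-Lipschitz path, revealed in real time, with $\sct(t)=s$ for $t\le0$. One can generate from $\sct$ and the readings, in real time, a $v$-Lipschitz path $\sigma$ with $\sigma(0)=s$ and $\norm{\sigma-\sct}\le R/25$. If $\sct(t)$ is clear at time $t$ for all $t\in[0,t_f]$, then $\sigma$ has no collision during $[0,t_f]$.
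\end{lemma}

\begin{proof}
Put $\hat v=v/3\ge V$, $T=R/(100\hat v)$, $J=\lceil\log_2(R/b)\rceil$ and $T_j=2^{-j}T$. Put $a_0=R/(200\sqrt n)$ and $a_j=2^{-j}a_0/J$ for $j\in[1;J]$. With $\phi(x)=\max(0,1-|x|)$, define
\[
\sigma(t)=\sct(t-3T)+Y(t),\qquad Y(t)=\sum_{j=0}^J\sum_{l\ge1}\xi_{j,l}\,\phi(t/T_j-l),\qquad \xi_{j,l}\in[-a_j,a_j]^n .
\]
For $\alpha=(j,l)$ write $a_\alpha=a_j$ and $T_\alpha=T_j$. The coefficient $\xi_\alpha$ is chosen at time $t_\alpha=(l-1)T_j$. Level $0$ is $\hat v$-Lipschitz and every other level is $(\hat v/J)$-Lipschitz, so $\sigma$ is $v$-Lipschitz. Also $\norm Y\le R/100$, so $\norm{\sigma-\sct}\le R/25$.

\step{i}{Reduction to check times.}
There is no collision before time $2T$, because $L\ge R$. For $\ell\ge2$, block $\ell$ is the interval $[\ell T,(\ell+1)T)$. We \emph{open} it at time $(\ell-2)T$ by listing the obstacles then within $0.7R$ of the scout. There are at most $h$ if the scout is clear. Until the block ends, the scout and each obstacle move by at most $0.03R$. So listed obstacles stay within $0.8R$ of $\sigma$ and remain visible, while the others stay farther than $0.6R>b$.

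The \emph{check times} of a block are its $2^J$ multiples of $T_J$. Since $(v+V)T_J\le b/25$, it suffices to keep listed obstacles at distance at least $2b$ at check times.

\step{ii}{The potential.}
Let $t^*\ge t$ be a check time of an opened block, and let $i$ be on its list. Define
\begin{multline*}
\psi_{i,t^*}(t)=\int\mathbf 1\Big\{\norm{\sct(t^*-3T)+Y(t^*)-o_i(t)}_\infty<2b+V\min(t^*-t,2T_J)\Big\}\\
\times\prod_\alpha\frac{\mathbf 1\{\norm{\xi_\alpha}_\infty\le a_\alpha+2V\min(t_\alpha-t,3T_\alpha)\}}{(2a_\alpha)^n}\,d\xi_\alpha .
\end{multline*}
The product runs over the coefficients that have positive weight in $Y(t^*)$ and have not yet been chosen. There are at most two per level. All the data are known at time $t$. Summing over these pairs $(i,t^*)$, put
\[
\Phi(t)=\sum 2^{\lfloor t^*/T\rfloor-\lfloor t/T\rfloor}\,\psi_{i,t^*}(t).
\]
At each multiple of $T_J$, first open a block if one is due. Then choose the coefficients that are due so as to minimize $\Phi$, breaking ties lexicographically. The minimum exists by lower semicontinuity. At $t=t_\alpha$ the measure for $\xi_\alpha$ is the uniform probability on its allowed cube. Thus $\Phi$ before the choice is the average of its possible values afterwards, and the choice does not increase $\Phi$.

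\step{iii}{Obstacle motion does not increase $\psi_{i,t^*}$.}
Consider an interval $I$ between consecutive multiples of $T_J$. If $t^*-t\le2T_J$ on $I$, the bound in the first indicator decreases at rate $V$. The integrand is then pointwise nonincreasing.

Otherwise let $\bar t$ be the midpoint of $I$, and choose $j\in[0;J]$ with $t^*-\bar t\in[3T_j/2,3T_j]$. Some coefficient $\alpha$ of level $j$ has weight $w\ge1/2$ in $Y(t^*)$. It satisfies $t^*-t_\alpha\in[T_j/2,3T_j/2]$. Hence $[t_\alpha-3T_j,t_\alpha]$ contains $\bar t$, and so contains $I$, because its endpoints are multiples of $T_J$. For $t<t'$ in $I$, substitute
\[
\xi_\alpha\mapsto\xi_\alpha+\big(o_i(t')-o_i(t)\big)/w
\]
in $\psi_{i,t^*}(t')$. This restores $o_i(t)$ in the first indicator. It shifts the cube of $\xi_\alpha$ by at most $2V(t'-t)$, which is the amount by which its half-side has shrunk. The other cubes have not grown. So $\psi_{i,t^*}(t')\le\psi_{i,t^*}(t)$.

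\step{iv}{New blocks contribute little.}
When the block of $t^*$ is opened, no coefficient of $Y(t^*)$ has been chosen, since each has $t_\alpha>t^*-2T$. Integrating first over a level-$0$ coefficient of weight at least $1/2$ gives at most $(6b/a_0)^n$. The other measures have total mass at most
\[
\prod_{j=0}^J\Big(1+\frac{6VT_j}{a_j}\Big)^{2n}\le\exp\Big(\frac{C(1+J^2)}{\mu}\Big)\le C,
\]
where we used only $\mu\ge3\log_2^2(R/b)$. The sum of $\psi$ over the new block is therefore at most $2^Jh\,C(b/R)^n\le C\eps_1$. Fix $\eps_1$ so that this is at most $1/16$.

At each multiple of $T$ the old weights are halved and the new block has weight $4$. So $\Phi$ is replaced by at most $\Phi/2+1/4$, and $\Phi\le1/2$ always. At time $t^*$ the term $\psi_{i,t^*}$ equals $0$ or $1$ and has weight $1$. Hence it is $0$, as Step (i) requires.
\end{proof}

\subsection{Steering the Scout}
By Lemma~\ref{lem:follow}, the sensor reports every center within $0.9R$ of the scout. The scout will maintain a recently inspected network that covers most of a cross-section too large for the obstacles to enclose. It renews this network by following the boundaries of crowded regions, as in bug algorithms \cite{lumelsky}, on a roadmap whose vertices may be random, as in \cite{kavraki}.

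\begin{theorem}\label{thm:scout}
There are constants $C_1,C_2\ge1$ with the following property. Let $m\ge1$ be an integer, $K=m^{n-1}$ and $r\ge R$. Suppose that Assumption~\ref{as:task} holds with $C_0\ge C_2$ and that
\begin{equation}\label{eq:par}
K(r/R)^{n-1}\ge C_1M,\qquad \tau:=\frac{C_2Kr}{v}\le\frac{R}{20V},\qquad L\ge C_2mr .
\end{equation}
Then some randomized local law fails with probability at most $\lceil t_f/\tau\rceil e^{-K}$ in every environment. If $r=R$, some deterministic local law never fails.
\end{theorem}

\begin{proof}
Choose coordinates with $s=0$ and $\eta=(D,0,\dots,0)$. Phase $p\ge0$ is the interval $[p\tau,(p+1)\tau]$. Define
\[
l_p=\min(pK,\lfloor D/r\rfloor),\qquad \Sigma_p=\{l_p\}\times[0;m-1]^{n-1},\qquad G_p=[l_p;l_{p+1}+m]\times[0;m-1]^{n-1}.
\]
Let $P_p$ consist of $\Sigma_p$, $\Sigma_{p+1}$ and the sites of the first axis between them. It is connected, and $K\le|P_p|\le3K$.

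In phase $p$, site $z$ is represented by the point $X_p(z)=r(z+\zeta_p(z))$. The $\zeta_p(z)$ are independent and uniform in $[0,1]^n$. For the deterministic law they are all $0$. The \emph{segments of $z$} join $X_p(z)$ to $X_p(z')$ for each neighbor $z'\in G_p$, and to $X_{p+1}(z)$.

\step{i}{Testing a site.}
From $X_p(z)$, the scout walks out and back along each segment of $z$, in steps of length at most $R/20$. Before each outward step it counts the centers within $0.9R$. If a count exceeds $h$, it declares $z$ \emph{closed} and returns. If no count does, $z$ is \emph{open}. A test takes length at most $Cr$, and a site is tested at most once per phase. Since $2V\tau\le R/10$, all ground covered by an outward step stays clear until the end of the next phase.

Let $Z_p$ be the set of points having more than $h$ centers within distance $R$ at time $\max(p-1,0)\tau$. Call $z$ \emph{suspect} if one of its segments meets $Z_p$. Every site declared closed in phase $p$ is suspect.

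\step{ii}{Few sites are suspect.}
Put $\theta=1/(48n)$. We claim that, with probability at least $1-e^{-K}$,
\begin{equation}\label{eq:animal}
\text{every near-connected $A$ with $P_p\subset A\subset G_p$ has at most $\theta|A|$ suspect sites.}
\end{equation}
Take a maximal subset of $Z_p$ with mutual distances greater than $2R$. The balls of radius $R$ about its points are disjoint. So $Z_p$ is covered by at most $N/h=M/\eps_1$ balls of radius $2R$.

Let $\theta'<1$ be a small constant. Call $z$ \emph{dense} if more than $\theta'(r/R)^{n-1}$ of these balls meet the cube $r(z+[-1,2]^n)$, which contains the segments of $z$. Each ball meets at most $8^n$ such cubes. By \eqref{eq:par}, at most $\theta K/2$ sites are dense, provided $C_1$ is large in terms of $\theta'$. If $r=R$, a site that is not dense cannot be suspect. In that case \eqref{eq:animal} holds for every choice of $\zeta$.

In general, mark $\lceil Cr/R\rceil$ equally spaced points on a segment, so that they are at most $R$ apart. If the segment meets a given ball of radius $2R$, a marked point lies in the concentric ball of radius $3R$. By (F1) this has probability at most $C(R/r)^{n-1}$. So a site that is not dense is suspect with probability at most $C\theta'$. These events are independent for sites in one residue class modulo $3$.

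A set of size $j\ge K$ violating \eqref{eq:animal} has, in some residue class, at least $\theta j/(2\cdot3^n)$ suspect sites that are not dense. Summing over the sets and their subsets, the probability that one exists is at most
\[
(2C)^j(C\theta')^{\theta j/(2\cdot3^n)}\le e^{-2j}
\]
for $\theta'$ small. Summing over $j\ge K$ proves the claim.

\step{iii}{The search.}
We maintain the following invariant. At the start of phase $p$, the scout knows at least $3K/4$ sites of $\Sigma_p$, called \emph{seeds}. It also knows a round trip from its position, of length at most $C_3Kr$, that visits $X_p(z)$ for every seed $z$ and is clear throughout the phase. For $p=0$ all sites of $\Sigma_0$ are seeds, because the obstacles start farther than $L\ge C_2mr$ from $s$.

Call an open site \emph{active} if it lies in $P_p$ or has a closed neighbor. Two active sites are \emph{linked} if a path of open sites with at most two edges joins them. \emph{Components} refer to these links. From an active site the scout can find all linked sites with travel $Cr$, by testing the sites it can reach in three steps through open sites.

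The scout follows its round trip and tests each seed. From each open seed not already explored, it runs a depth-first search of the component. It then goes to a seed whose component contains at least $3K/4$ sites of $\Sigma_{p+1}$, and waits there. If there is no such seed, or time runs out, it stops forever. We show that neither happens under \eqref{eq:animal}.

For the analysis, regard every site of $G_p$ not declared closed in this phase as open. The actual search is an initial part of the complete search in this configuration. Let $A'$ be the union of the components of open seeds. Let $F$ be the set of closed sites that lie in $P_p$ or are adjacent to $A'$. Then $A=P_p\cup A'\cup F$ is near-connected, and $|A|\le|P_p|+(2n+1)|F|$. By \eqref{eq:animal}, $|F|\le\theta|A|$. Hence
\begin{equation}\label{eq:small}
|A|\le6K,\qquad |F|\le K/(8n).
\end{equation}
The complete search and the final move have length at most $(2C_3+C)Kr$. At speed $v/3$ they fit in the phase if $C_2$ is large.

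\step{iv}{One component contains most of $\Sigma_{p+1}$.}
Let $x$ be uniform in $\Sigma_p$, or uniform in $\Sigma_{p+1}$. Let $z$ be independent and uniform in $[l_{p+1}+1;l_{p+1}+m]\times[0;m-1]^{n-1}$. Join $x$ to $z$ by changing coordinates $1,\dots,n$ in order. Each leg lies on a line specified by $n-1$ independent coordinates, each uniform on $m$ values. So the path meets $F$ with probability at most $n|F|/K\le1/8$. Adding the estimates for the two sections, we find one $z$ that is joined, avoiding $F$, to at least $3K/4$ sites of each section. One of these sites is a seed $x$. It is open because $x\notin F$. Let $\mathcal C$ be its component.

We now use a parity argument modeled on \cite{timar}. Let $\mathcal E$ be the set of lattice edges from $\mathcal C$ to closed sites. In a unit square with a closed corner, the open corners form arcs of at most three sites. Each arc is bounded by two edges to closed sites. Its ends are active, and are equal or linked, so both or neither of these edges belong to $\mathcal E$. Thus each unit square has an even number of edges in $\mathcal E$. Unit squares generate the cycle space of the box $G_p$, so every closed walk uses $\mathcal E$ an even number of times.

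Let $x'\in\Sigma_{p+1}$ be joined to $z$ avoiding $F$. The walk from $x$ through $z$ to $x'$ does not use $\mathcal E$. Hence a path from $x$ to $x'$ inside $P_p$ uses it an even number of times. All open sites of $P_p$ are active, so an edge of this path lies in $\mathcal E$ exactly when just one of its ends lies in $\mathcal C$. Therefore $x'\in\mathcal C$.

So a suitable component exists. Its sites in $\Sigma_{p+1}$ are the new seeds. The new round trip is its depth-first tour, together with the tested segments from $X_p(x')$ to $X_{p+1}(x')$ at the new seeds $x'$. It is clear throughout phase $p+1$ by Step (i). By \eqref{eq:small}, its length is at most $C_3Kr$ for a constant $C_3$ depending only on $n$. This restores the invariant.

\step{v}{Conclusion.}
Suppose \eqref{eq:animal} holds in the first $\lceil t_f/\tau\rceil$ phases. Then the scout is clear up to time $t_f$, and Lemma~\ref{lem:follow} excludes collisions. In phase $p$ the scout uses only sites of $G_{p-1}\cup G_p$. So from time
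\[
(\lceil D/(Kr)\rceil+1)\tau\le C_2D/v+2\tau\le t_c
\]
onward, $\sigma$ is within $Cmr\le L$ of $\eta$, if $C_2$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and the upper bound in (iii)]
Put $\lambda=(C_1M)^{1/(n-1)}$ and $\mu'=\eps_2\mu$, where $\eps_2\le1/(20C_2)$ is small.

If $M\le\mu'$, take $r=R$ and $m=\lceil\lambda\rceil$. Then $K\le C(1+M)$ and $mr\le R+CbN^{1/(n-1)}$. So \eqref{eq:par} holds for $\eps_2$ small and $C_0$ large. This proves (i), and $\risk=0$ in this case.

If $M>\mu'$ and $n\ge3$, take $m=\lfloor(\mu'/\lambda)^{1/(n-2)}\rfloor$. If $m=0$, then $E\le C$ and the bound is trivial, as $Vt_f/R\ge1$. Otherwise take $r=\lambda R/m$. We have $r\ge R$ because $\mu'\le\lambda^{n-1}$. Also $Kr/R=m^{n-2}\lambda$ lies in $[2^{2-n}\mu',\mu']$. Thus \eqref{eq:par} holds, $\tau\ge\eps R/V$, and $K\ge\eps E$.
\end{proof}

\begin{remark}
The failure bound also holds against obstacles that watch the robot and react. The set $Z_p$ is determined before $X_p$ or $X_{p+1}$ influences the robot's motion, so Step (ii) applies conditionally on $Z_p$.
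\end{remark}

\section{Limits of Local Sensing}\label{sec:limits}
In this section we choose units with $R=V=1$. Then $v=\mu\ge1$, $b\le1/2$ and $M=Nb^{n-1}$. Both lower bounds assemble a cage around the robot without being seen.

\begin{lemma}\label{lem:cage}
Let $r\ge1$, and let $\Pi$ be a finite set of sites that meets every infinite path from a site $z_0$. Let $S$ be the union of the boundaries of cubes $rz+[-\varrho_z,\varrho_z]^n$, $z\in\Pi$, where $r/2\le\varrho_z\le2r$. Suppose that at some time $\norm{\sigma-rz_0}_\infty\le r/2$, and that from then on every point of $S$ is within $b$ of a resting obstacle center. Then $C|\Pi|(r/b)^{n-1}$ further obstacles, whose motion depends only on $S$, force a collision for every continuous continuation of $\sigma$.
\end{lemma}

\begin{proof}
Consider a curve from the given position of $\sigma$ to infinity. The sites $z$ whose cells $rz+[-r/2,r/2]^n$ it meets form an infinite connected set containing $z_0$. So the curve enters the cube of some $z\in\Pi$, and it meets $S$ on leaving that cube. Hence a collision-free $\sigma$ is confined to a bounded component of $\R^n\setminus S$. In particular, its projection along the first axis stays in the projection of $S$.

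In a hyperplane normal to that axis, take a grid of mesh $\delta\in[\eps b,b/\sqrt n]$. Put obstacles at the grid points within $b$ of the projection of $S$, and translate them along the axis from one side of $S$ to the other. At some moment the hyperplane contains $\sigma$, and this is a collision.
\end{proof}

\subsection{Deterministic Laws}
The next proof balances the volume that the robot inspects against the volume that refills through its boundary. Such balances are familiar from cleaning and search problems \cite{altshuler,brass}.

\begin{theorem}\label{thm:det}
Let $M\ge C\mu$, and let $L$ be arbitrary. Every deterministic local law has a collision in some environment in which distinct obstacle centers always stay at least $\eps b$ apart.
\end{theorem}

\begin{proof}
Let $\gamma$ be the path of the law in the empty environment. Put a token on each site farther than $L+\sqrt n$ from $s$. At each time $i=0,1,\dots$, delete the tokens within $2+\sqrt n$ of $\gamma([i,i+\sqrt n])$. This affects at most $C\mu$ sites. Let $H_i$ be the finite set of sites that are now empty.

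By Menger's theorem, for some $\kappa_i$ there are $\kappa_i$ disjoint infinite paths starting in $H_i$, and a set of $\kappa_i$ sites that meets every infinite path from $H_i$. (Apply the theorem in a large box and continue the paths straight outward.) Start each path at its last site in $H_i$. During $[i,i+1]$, move every token on these paths one step toward $H_i$, at unit speed. This fills $\kappa_i$ sites and empties none, so
\[
0\le|H_{i+1}|\le|H_i|-\kappa_i+C\mu .
\]
Hence $\kappa_i\le C\mu+1$ for some $i$. Stop at this time, before moving the tokens. Let $\Pi$ consist of the sites that directly follow the last visit to the separating set on some infinite path from $H_i$. Then $|\Pi|\le2n\kappa_i$, and $\Pi$ meets every infinite path from $H_i$. Each site of $\Pi$ starts an infinite path that avoids the separating set, so it is not in $H_i$ and carries a token.

Keep only these tokens, with their trajectories on $[0,i]$. Any two stay at $\ell^\infty$ distance at least $1/2$, the extreme case being consecutive tokens at a corner of a path. Put $\delta=1/(2\lceil\sqrt n/b\rceil)$, and let $W$ be the set of points of $\delta\Z^n$ on the boundary of $[-\frac12+\delta,\frac12-\delta]^n$. Each token carries obstacles at the offsets $W/4$. During $[i,i+\sqrt n]$ these offsets expand linearly to $W$. The obstacles then cover the boundary of the unit cell of each site of $\Pi$.

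By the deletion rule, no center comes within distance $1$ of $\gamma$ up to time $i+\sqrt n$. So the law follows $\gamma$ until then, and ends in the cell of a site of $H_i$. Apply Lemma~\ref{lem:cage} with $r=1$. Its further obstacles wait in formation, too far away to have been seen. They use the grid of mesh $\delta$, shifted by $\delta/2$ in each transverse coordinate. All centers then stay at least $\delta/4$ apart, and their number is at most $C\mu b^{1-n}\le N$.
\end{proof}

\begin{remark}\label{rem:passive}
The proof uses the speed bound only for $\gamma$, and only from some time onward. The reaction to a detected obstacle may be arbitrarily fast. In particular, a law that eventually rests when it sees nothing is defeated by $C(R/b)^{n-1}$ obstacles, whatever its gains.
\end{remark}

\subsection{Randomized Laws}
Against a randomized law the obstacles do not know the robot's path. They will guess a cage at a coarse scale $r$, and approach it in groups that split repeatedly at random locations.

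\begin{theorem}\label{thm:rand}
There is a constant $C_4$ with the following property. Let $r=2^j$ for an integer $j\ge0$, put
\[
k=1+\frac\mu r\sum_{i=0}^j2^{i(2-n)},
\]
and suppose that $L^{n-1}\ge M\ge C_4kr^{n-1}$. Then for every randomized local law there is an environment in which it succeeds with probability at most
\[
(1-p_0)^{\lfloor(t_f-t_c)/(CL)\rfloor},\qquad p_0=(r/L)^ne^{-Ck}.
\]
For $t_f=\infty$ this bound is read as $0$.
\end{theorem}

\begin{proof}
Take $\eta=0$. Since $k\ge\max(1,\mu/r)$, both $r/L$ and $\mu/L^{n-1}$ are as small as we wish when $C_4$ is large. We choose $C_4$ last.

Fix a \emph{depot} at distance $(9+2\sqrt n)L$ from $0$, on the side opposite to $s$. The obstacles wait there until $t_c$. They then play independent random rounds of duration $CL$, each starting and ending at the depot. We show that, given the seed and the earlier rounds, a law that has not yet failed does so in the next round with probability at least $p_0$. Averaging over the random environment then proves the theorem.

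Measure time from the start of the round, and put $T_*=(12+8\sqrt n)L$ and $\beta=2\sqrt n$. Let $\gamma:[0,2T_*]\to\B(0,2L)$ be the path that the law would follow if the obstacles stayed at the depot, frozen when its norm first reaches $2L$. It is independent of the random choices below.

\step{i}{The round.}
Let $\mathfrak F$ be the family of nonempty near-connected sets of at most $C_5k$ sites $z$, each with $rz+[-2r,2r]^n\subset\B(0,3L)$. The constant $C_5$ is fixed in Step (iii). We have $|\mathfrak F|\le(L/r)^ne^{Ck}$.

Choose a time $t\in[T_*,2T_*]$, a set $\Pi\in\mathfrak F$, and numbers $\varrho_z\in[r,2r]$, all uniformly and independently. Let $S(z,\varrho)$ be the boundary of $rz+[-\varrho,\varrho]^n$, and put $S=\bigcup_{z\in\Pi}S(z,\varrho_z)$. Let $d_*\in[L,2L)$ be a power of two. Let $\mathcal T$ be the set of half-open dyadic cubes with sides $1,2,4,\dots,d_*$ that meet $S$. Choose an independent uniform point $X_Q$ in each $Q\in\mathcal T$.

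Take $C|\Pi|(r/b)^{n-1}$ points of $S$ whose $b$-balls cover $S$, and assign an obstacle to each. The obstacle assigned to $x$ leaves the depot at time $0$. For each $Q\in\mathcal T$ containing $x$, of side $d$, it is at $X_Q$ at time $t-\beta d$. It reaches $x$ at time $t$. Between these times it moves linearly, with speed at most $1$.

After time $t$, further obstacles leave the depot and perform the sweep of Lemma~\ref{lem:cage}. Then all return. The round takes time $CL$ and uses at most $Ck(r/b)^{n-1}\le N$ obstacles.

\step{ii}{Exposure.}
Let $\nu$ be the image of $\mu$ times Lebesgue measure on $[0,2T_*]$ under $t'\mapsto(\gamma(t'),t')$. Let $U(x,t,\varrho)$ be the closed cube in $\R^{n+1}$ with center $(x,t)$ and half-side $\varrho$. For a dyadic cube $Q$ with center $x_Q$ and side $d\ge1$, define its \emph{exposure} as
\[
\pi(Q)=d^{-n}\,\nu\big(U(x_Q,t,2\beta d)\big).
\]
For fixed $d$, these space-time cubes have bounded overlap and lie in a time window of length $4\beta d$. Hence
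\begin{equation}\label{eq:level}
\sum_{Q\text{ of side }d}\pi(Q)\le C\mu d^{1-n}.
\end{equation}

Fix $t$ and $S$. For $Q\in\mathcal T$, let $B_Q$ be the event that a point traveling the leg that ends at $X_Q$ is at some moment within distance $1$ of $\gamma$. The leg lasts at least one time unit and the relative speed is at most $2\mu$. So on $B_Q$ the distance is at most $2$ for a time of at least $1/(2\mu)$ during the leg.

If $d<d_*$, the leg lies in the parent of $Q$ and occupies the times $[t-2\beta d,t-\beta d]$. At each such time $t'$, the distance can be at most $2$ only if $(\gamma(t'),t')\in U(x_Q,t,2\beta d)$. By (F1) this happens with probability at most $Cd^{-n}$. Markov's inequality gives
\[
\Pr(B_Q)\le C\pi(Q).
\]
There are at most $8^n$ cubes of side $d_*$ in $\mathcal T$, all inside $\B(0,(3+2\sqrt n)L)$. On the first half of a leg from the depot, the norm is at least $3L$. On the second half, the position has density at most $(2/L)^n$. So for these cubes $\Pr(B_Q)\le C\mu L^{1-n}$. Finally, an obstacle seen on its last leg, inside a unit cube $Q$, forces $\gamma$ to spend time $1/\mu$ within distance $2$ of $Q$ during that leg. This requires $\pi(Q)\ge1$.

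Each $B_Q$ shares variables with at most $2^{n+1}$ others. By (F3), there is a constant $\eps_3<1$ such that, whenever
\begin{equation}\label{eq:good}
\max_{Q\in\mathcal T}\pi(Q)\le\eps_3\qquad\text{and}\qquad\sum_{Q\in\mathcal T}\pi(Q)\le Ck,
\end{equation}
the obstacles stay unseen from $\gamma$ up to time $t$ with probability at least $e^{-Ck}$.

\step{iii}{A suitable coarse cage exists.}
Put $\eps_4=\eps_3(2\beta+3)^{-n}$. Call a space-time cube $U$ of half-side $\varrho\ge r$ \emph{heavy} if $\nu(U)>\eps_4\varrho^n$. Since $\nu(U)\le2\mu\varrho$, a heavy cube has $\varrho^{n-1}\le C\mu$. By the Vitali covering lemma, there are disjoint heavy cubes $U_i$, with half-sides $\varrho_i$, whose fivefold enlargements $5U_i$ cover all heavy cubes. Disjointness gives $\sum\varrho_i^n\le2\mu T_*/\eps_4$. The time $t$ lies in the time range of $5U_i$ with probability at most $10\varrho_i/T_*$. So with probability at least $1/2$,
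\begin{equation}\label{eq:time}
\sum_{i:\ 5U_i\text{ meets time }t}\varrho_i^{n-1}\le40\mu/\eps_4 .
\end{equation}
Fix such a $t$.

Let $\omega(z,\varrho)$ be the total exposure of the dyadic cubes of side $1\le d<r$ that meet $S(z,\varrho)$. Let $\bar\omega(z)$ be its average over $\varrho\in[r,2r]$. A cube of side $d$ contributes for at most $C$ sites $z$, and for each of them only for a set of $\varrho$ of length at most $d$. By \eqref{eq:level},
\begin{equation}\label{eq:fine}
\sum_z\bar\omega(z)\le C\sum_{d<r}\frac dr\,\mu d^{1-n}\le Ck,
\end{equation}
where $d$ runs over powers of two.

Let $z_0$ be a site with $\norm{\gamma(t)-rz_0}_\infty\le r/2$. Call $z$ \emph{guarded} if $z=z_0$, or $\bar\omega(z)>\eps_3/2$, or $(rz,t)$ lies in some $5U_i$. By \eqref{eq:fine}, the first two conditions account for at most $Ck$ sites. Each $5U_i$ that meets time $t$ accounts for a lattice box with at most $C(\varrho_i/r)^{n-1}$ outside neighbors. By \eqref{eq:time} and $\mu r^{1-n}\le k$, at most $C_5k$ unguarded sites have a guarded neighbor. This fixes $C_5$.

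Let $\Pi^*$ be the exterior boundary of the connected component of guarded sites containing $z_0$. It consists of unguarded sites and meets every infinite path from $z_0$. It is near-connected by (F2). For every guarded $z$, the point $rz$ is within $C(r+\mu^{1/(n-1)})$ of $\B(0,2L)$. Hence $\Pi^*\in\mathfrak F$ when $C_4$ is large.

\step{iv}{The probability of capture.}
We have $\Pi=\Pi^*$ with probability $1/|\mathfrak F|$. Given this, Markov's inequality and independence show that, with probability at least $2^{-C_5k}$, all $z\in\Pi$ satisfy $\omega(z,\varrho_z)\le\eps_3$. We check that \eqref{eq:good} then holds.

The cubes of $\mathcal T$ with side less than $r$ have exposure at most $\eps_3$ each, and at most $\eps_3|\Pi|$ in total. Suppose $Q$ has side $d\ge r$ and meets $S(z,\varrho_z)$ with $z\in\Pi$. Then
\[
U(x_Q,t,2\beta d)\subset U\big(rz,t,(2\beta+3)d\big).
\]
The larger cube is not heavy, because $z$ is unguarded. So $\pi(Q)\le\eps_3$. By \eqref{eq:level}, the total exposure of such cubes is at most $C\mu r^{1-n}\le Ck$.

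Multiplying the probabilities, we find that with probability at least $(r/L)^ne^{-Ck}$ we have $\Pi=\Pi^*$ and no obstacle is seen from $\gamma$ up to time $t$. The law then follows $\gamma$ until time $t$, or until its norm reaches $2L$. In the second case it has left the target. In the first, Lemma~\ref{lem:cage} gives a collision.
\end{proof}

\begin{proof}[Proof of the remaining parts of Theorem~\ref{thm:main}]
In the present units $L=\Lambda M^{1/(n-1)}$, with $\Lambda\ge1$. Part (ii) follows from Theorem~\ref{thm:det} and from Theorem~\ref{thm:rand} with $r=1$.

For $n\ge3$ we have $k\le1+2\mu/r$. Let $r$ be the largest power of two with $r^{n-1}+2\mu r^{n-2}\le M/C_4$. Then $r\ge1$ if $M\ge3C_4\mu$, and
\[
r\ge\eps\min\big\{M^{1/(n-1)},\,(M/\mu)^{1/(n-2)}\big\}.
\]
Consequently $\mu/r\le C\max\{E^{(n-2)/(n-1)},E\}$ and $L/r\le C\Lambda\max\{1,E^{1/(n-1)}\}$. So $p_0\ge\eps\Lambda^{-n}e^{-CE}$, and one round gives the lower bound in (iii).

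For $n=2$, take a power of two $r\in(M/(4C_4),M/(2C_4)]$. If $M\ge C\mu\log\mu$, then $\mu(1+\log_2r)\le r$, so $k\le2$. Hence $p_0\ge\eps\Lambda^{-2}$, which proves (iv).
\end{proof}

\section{Controller Design}\label{sec:control}
The centers constructed in Section~\ref{sec:design} are bounded and Lipschitz, but not differentiable. The approximation-free cascade of \cite{bech}, a version of which is used in \cite{source}, needs no more than this. We give a variant with spherical bounds and include its standard proof.

Put $\chi_1=\sigma$ and $\rho_1=\rho$. For $k\in[1;q]$ define
\begin{equation}\label{eq:ctrl}
e_k=\frac{x_k-\chi_k}{\rho_k},\qquad \chi_{k+1}=-\frac{e_k}{1-\norm{e_k}^2},\qquad u=\chi_{q+1},
\end{equation}
where the constants $\rho_k>\norm{x_k(0)-\chi_k(0)}$, $k\ge2$, are chosen successively.

\begin{theorem}
Let Assumption~\ref{as:plant} hold, let $\sigma$ be bounded and Lipschitz, and let $\norm{y(0)-\sigma(0)}<\rho$. Under \eqref{eq:ctrl}, the solution of \eqref{eq:sys} exists for all time, $u$ is bounded, and $y(t)\in\Gamma(t)$ for all $t$. Hence the output completes the T-RAS task whenever the tube succeeds.
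\end{theorem}

\begin{proof}
There is a unique maximal solution in the region where all $\norm{e_k}<1$. We show by induction that each $\chi_k$ is bounded and Lipschitz along it. This is given for $k=1$.

Suppose it holds up to $k$. Then $x_1,\dots,x_k$ are bounded. The difference $x_{k+1}-\chi_{k+1}$ is bounded too, and is zero for $k=q$. So, for a constant $B_k$ and almost all $t$,
\[
\rho_k\,e_k^\top\dot e_k\le B_k-\underline g_k\frac{\norm{e_k}^2}{1-\norm{e_k}^2}.
\]
The right side is negative when $\norm{e_k}$ is near $1$, so $\sup\norm{e_k}<1$. Thus $\chi_{k+1}$ and $\dot e_k$ are bounded, and $\chi_{k+1}$ is Lipschitz. This completes the induction. The solution is bounded and stays away from the boundary of the region, so it is global.
\end{proof}

Since $\norm{y-\sigma}\le\rho$, a sensor of range $R+\rho$ carried by the robot supplies all the readings that the tube needs.

\section{Case Studies}
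We specialize Theorem~\ref{thm:main} to the two dimensions considered in \cite{source}. These are analytical consequences under Assumption~\ref{as:task}. Finite missions are taken to satisfy $t_f\ge t_c+CL/V$.

\subsection{Mobile Robot}
For $n=2$, the largest number of obstacles compatible with permanent safety is of order $vR/(Vb)$. Speed and range enter only through their product. If $\Lambda$ is bounded, accepting a small risk on a finite mission raises this number by a factor of at most $C\log\mu$.

\subsection{Aerial Vehicle}
For $n=3$, permanent safety is possible up to order $\mu(R/b)^2$ obstacles. Above that threshold, and in the range of \eqref{eq:exp},
\[
\risk=\exp\Big(-\Theta\Big(\frac{v^2R^2}{V^2b^2N}\Big)\Big).
\]
Part (iii) also shows that a risk $\delta\in(0,1)$ can be met with
\[
N\le\frac{\eps\,\mu^2(R/b)^2}{\log\big(CVt_f/(R\delta)\big)}
\]
obstacles. No law achieves a risk below $\eps\Lambda^{-3}$ once $N\ge C\mu^2(R/b)^2$.

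\section{Comparison and Discussion}
The results distinguish three kinds of law. One that waits until it sees an obstacle tolerates at most order $(R/b)^{n-1}$ obstacles. Deterministic scouting gains a factor $\mu$. For $n\ge3$, randomized scouting on a finite mission gains a factor $\mu^{n-1}$, up to logarithms in the mission length and the risk. The last two thresholds are analogous to the zero-error and ordinary capacities of a channel \cite{shannon}, with $E$ in the role of the error exponent.

The avoidance statement in \cite[Theorem 3.2]{source} places no bound on the number or spacing of the obstacles. Lemma~\ref{lem:cage} shows that some restriction of this kind is needed. By Remark~\ref{rem:passive}, larger avoidance gains cannot replace scouting for a robot that must stay at its goal. Unlike \cite{mhs}, our positive results need no spacing between obstacles and hold in every dimension, but they need a speed that grows with $M$. Unlike \cite{bouraine}, they exclude collisions at rest as well.

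The results have several limitations. The constants are large and have not been optimized. The tube uses memory and a minimization at each step, so only the tracking controller is in closed form. Sensing is exact and free of occlusion, and the input is bounded but not by a prescribed constant. The proof of Theorem~\ref{thm:rand}, unlike that of Theorem~\ref{thm:det}, lets obstacles coincide. Finally, the condition $\mu\ge C_0\log_2^2(R/b)$ is used only in the constructions, and we do not claim that it is necessary.

\section{Conclusion}
Under Assumption~\ref{as:task}, a real-time tube with local sensing can guarantee timely arrival and permanent safety among order $\mu(R/b)^{n-1}$ moving obstacles, and no more. In dimension at least three, the optimal risk beyond this threshold has exponent of order $E$, in the range stated in \eqref{eq:exp}. The guarantees carry over to unknown pure-feedback systems. It remains to find the exponent for obstacles that cannot overlap, to decide whether the factor $\log\mu$ in the planar case can be attained, and to treat occlusion and prescribed input limits.

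\end{document}
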